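# An Interpolation Proof of the Network Size Bounds for Neural Finite Volume Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Baba et al. states that a ReLU numerical flux of depth and width $\mathcal O(\log(1/\epsilon)+\lfloor T/\Delta t\rfloor+\log R)$ attains the loss of the Lax–Friedrichs scheme up to $\epsilon$. We give a short, self-contained proof. Computing the loss calls the numerical flux at finitely many points, and a network that interpolates the flux there reproduces the scheme exactly. This gives the supervised and unsupervised theorems together, with $\epsilon=0$, width $2\lfloor T/\Delta t\rfloor+7$, and a depth independent of the accuracy and the mesh size. The depth depends on the finite sets that define the loss. We show that, under the stated hypotheses, the size bound cannot hold uniformly over these sets.

**Key words.** Conservation laws, finite volume methods, ReLU networks, interpolation.

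## 1. Introduction and Related Work

Solutions of nonlinear conservation laws form shocks, and finite volume methods are a standard way to compute them. Such a method is determined by its numerical flux. Monotone fluxes, such as that of Lax and Friedrichs, give schemes that converge to the entropy solution at a known rate [3, 11, 13].

The numerical flux can also be learned [12]. Baba et al. [1] represent it by a ReLU network, trained either on exact solutions or on the weak formulation. Their main result is [1, Theorem 4.5], with a supervised counterpart in [1, §4.4]. It says that the optimal network of depth and width

$$\mathcal O\big(\log(1/\epsilon)+\lfloor T/\Delta t\rfloor+\log R\big)\tag{1.1}$$

has a loss at most $\epsilon$ above that of the Lax–Friedrichs flux. Here $R$ bounds the test functions, and the term $\log R$ is absent in the supervised case.

The proof in [1] is perturbative. It approximates the flux uniformly using Yarotsky's theorem [15], controls the effect of clipping, propagates the error through the time steps, and estimates the change in each loss. Its first step has a gap. For a function in $W^{k,\infty}([0,1]^2)$ and accuracy $\eta$, [15, Theorem 1] gives logarithmic depth but $\mathcal O(\eta^{-2/k}\log(1/\eta))$ neurons, so it does not give logarithmic width.

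El Kabid, Bayen and Piccoli [7] follow the same route for an entropy loss. They improve the propagation estimate by $L^1$ contraction, and state a logarithmic bound for the depth only. Earlier, De Ryck and Mishra [6] emulated the Lax–Friedrichs scheme by a network, using a polygonal approximation of the physical flux.

A separate literature studies exact interpolation of finite data by networks. Lemma 4.1 below belongs to it and is known up to constants [5, 16]. Our proof of that lemma combines the projection and triangular system of Zhang et al. [17], the two-layer block constructions of [9, 14, 16], and the carrying neurons of [5, 16].

In this work, we apply interpolation to the numerical flux. Both losses are defined in [1, §§3.2.2–3.3] as averages over finite sets, and each term sees a bounded part of the grid. A loss therefore involves only $\mathcal O((T/\Delta t)^2)$ values of the flux. A network of width $\mathcal O(T/\Delta t)$ can match all of them, after which there is no error to estimate.

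### 1.1. Contributions

1. We prove the main theorem of [1] for both losses from one elementary lemma and a count of grid cells (Sections 4.2 and 4.3). The proof cites no outside result and uses no stability estimate, smoothness or CFL condition.
2. The conclusion holds with $\epsilon=0$, and for every reference flux within the clipping range.
3. We deduce the guarantees of [1] on arbitrary accuracy and random sampling (Section 4.4).
4. We show that (1.1) must depend on the training set, whereas arbitrary accuracy can be reached by one network for all data (Section 4.5). The main proof does not use these complements.

Sections 2 and 3 recall the equation, the scheme and the losses. Section 4 contains the results, and Section 5 concludes. The two complements are proved in Appendix A.

## 2. Background

### 2.1. PDEs and Conservation Laws

We consider

$$\partial_tu+\partial_xf(u)=0\ \text{ on }(0,T)\times\mathbb R,\qquad u(0,\cdot)=u_0 .$$

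As in [1], $f$ is smooth on $[0,1]$, and $u_0$ belongs to the set $U_0$ of functions $\mathbb R\to[0,1]$ with $\|u_0\|_{L^1}+|u_0|_{TV}\le I$. We write $H^*u_0$ for the entropy solution [10] and set $s=\max_{[0,1]}|f'|$.

Let $\Phi_R$ be the set of $\varphi\in C^1_c((-\infty,T)\times\mathbb R)$ with

$$\|\varphi\|_{W^{1,1}}+\|\varphi\|_{W^{1,\infty}}+\|\varphi(0,\cdot)\|_{L^1}\le R,$$

where the Sobolev norms are taken on $(0,T)\times\mathbb R$. The weak residual of a function $v$ with values in $[0,1]$ is

$$\mathcal R(v;u_0,\varphi)=\int_0^T\!\!\int_{\mathbb R}\big(v\,\partial_t\varphi+f(v)\,\partial_x\varphi\big)+\int_{\mathbb R}u_0\,\varphi(0,\cdot).$$

It vanishes for $v=H^*u_0$.

### 2.2. Finite Volume Methods

Meshes are indexed by $N$, with $\Delta x\to0$ as $N\to\infty$ and $\Delta t=\alpha\Delta x$, where $\alpha s\le1$. Cell $j$ is $[(j-\frac12)\Delta x,(j+\frac12)\Delta x)$, and $u^0_j$ is the average of $u_0$ over it. A numerical flux $F:[0,1]^2\to\mathbb R$ defines the update

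$$u_j^{k+1}=P\Big(u_j^k+\alpha\big[F(u_{j-1}^k,u_j^k)-F(u_j^k,u_{j+1}^k)\big]\Big),\tag{2.1}$$

where $P$ clips to $[0,1]$. The numerical solution $H_N(F)u_0$ is the function on $[0,T)\times\mathbb R$ equal to $u_j^k$ on cell $j$ for $k\Delta t\le t<(k+1)\Delta t$. The Lax–Friedrichs flux is

$$F_{\rm LxF}(a,b)=\tfrac12\big(f(a)+f(b)\big)-\tfrac s2(b-a).$$

## 3. Neural Finite Volume Method

### 3.1. NN-Flux

Let $\sigma(z)=\max\{z,0\}$. A network of depth $L$ and width $W$ is a composition of $L$ affine maps separated by componentwise applications of $\sigma$, with $W$ neurons in each hidden layer. Adding zero neurons or identity layers enlarges a network without changing its output.

The flux $F_\theta$ is the output of a network with two inputs and parameters $\theta$, clipped to $[-D,D]$, where $D\ge\max|F_{\rm LxF}|$.

### 3.2. Supervised and Unsupervised Losses

Fix a compact set $\mathcal X\subset\mathbb R$ and nonempty finite sets $\mathcal S\subset U_0$ and $\Psi\subset\Phi_R$. With $\mathbb E$ denoting the average over these sets, the losses [1, (3.5) and (3.8)] are

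$$\mathcal L_{\rm sup}(F)=\mathop{\mathbb E}_{u_0\in\mathcal S}\|H_N(F)u_0-H^*u_0\|_{L^1([0,T)\times\mathcal X)},$$

$$\mathcal L_{\rm unsup}(F)=\mathop{\mathbb E}_{u_0\in\mathcal S,\ \varphi\in\Psi}\mathcal R\big(H_N(F)u_0;u_0,\varphi\big)^2 .$$

The symbol $\mathcal L$ stands for either loss.

## 4. Theoretical Results

### 4.1. Setting

Let $J$ be a compact interval, of length $\ell$, that contains $\mathcal X$ and the spatial supports of the functions in $\Psi$. Put

$$m=|\mathcal S|,\qquad n=\lfloor T/\Delta t\rfloor,\qquad q=\lceil m(1+\alpha\ell/T)\rceil .$$

The constant $q$ does not involve $\epsilon$, $N$, $R$ or $f$.

### 4.2. Interpolation lemma

**Lemma 4.1.** *Let $q,w$ be positive integers, and let $Z\subset[0,1]^2$ have at most $qw^2$ points. Every function $y:Z\to\mathbb R$ is the restriction of an unclipped network of width $2w+5$ and depth $2q+1$.*

*Proof.* Choose $\lambda>0$ such that $z=a+\lambda b$ is injective on $Z$. This is possible because each pair of points excludes at most one $\lambda$. We may thus regard $Z$ as a subset of $[0,\infty)$ and, after adding points, assume $|Z|=qw^2$. Cut $Z$, in increasing order, into $q$ groups, each made of $w$ blocks of $w$ points.

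Fix a group, and a block $z_1<\dots<z_w$ in it. With $z_0=z_1-1$, the matrix $(\sigma(z_i-z_{r-1}))_{1\le i,r\le w}$ is triangular with positive diagonal. Hence $y=\sum_{r=1}^w c_r\,\sigma(z-z_{r-1})$ on the block, for suitable $c_r$. Define

$$g_r^\pm(z)=\sigma(\pm c_r)\,(z-z_{r-1})\qquad\text{on }[z_1,z_w].$$

Do this on each block of the group, and interpolate linearly between blocks. Bring $g_r^\pm$ linearly to zero at one point just before the group and one just after it, so that it vanishes on the other groups. Since $c=\sigma(c)-\sigma(-c)$, the function

$$\sum_{r=1}^w\big(\sigma(g_r^+)-\sigma(g_r^-)\big)\tag{4.1}$$

equals $y$ on the group and $0$ on the rest of $Z$.

The $g_r^\pm$ are compactly supported polygonal functions with a common set of at most $2w+2$ knots $\tau$. They are therefore linear combinations of the same neurons $\sigma(z-\tau)$. So (4.1) is computed by two hidden layers of width $2w+2$.

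Place these $q$ pairs of layers in series. Three more neurons per layer carry the input $z=\sigma(z)$ and the running sum $S=\sigma(S)-\sigma(-S)$ of the functions (4.1). The final sum equals $y$ on $Z$. ∎

### 4.3. Unsupervised and Supervised Learning

**Theorem 4.2.** *Fix $N$ and an architecture of width at least $2n+7$ and depth at least $2q+1$. For every $F:[0,1]^2\to[-D,D]$, there is a parameter $\theta$ such that*

$$H_N(F_\theta)u_0=H_N(F)u_0\quad\text{on }[0,T)\times J,\quad\text{for all }u_0\in\mathcal S.\tag{4.2}$$

*Hence $\mathcal L(F_\theta)=\mathcal L(F)$ for both losses. In particular, any minimizer $\theta^*$ of $\theta\mapsto\mathcal L(F_\theta)$ satisfies*

$$\mathcal L(F_{\theta^*})\le\mathcal L(F_{\rm LxF}).$$

*Proof.* Let $j_-,\dots,j_+$ be the cells that meet $J$, so that $j_+-j_-\le\ell/\Delta x+1$. For $0\le k\le n$, let

$$C_k=\{j:\ j_--(n-k)\le j\le j_++(n-k)\}.$$

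Run (2.1) with the flux $F$ from each $u_0\in\mathcal S$. Let $Z$ be the set of all resulting pairs $(u_j^k,u_{j+1}^k)$ with $k<n$ and $j,j+1\in C_k$. Since $\ell/\Delta x\le(n+1)\alpha\ell/T$,

$$|Z|\le m\sum_{k=0}^{n-1}\Big(\frac{\ell}{\Delta x}+1+2(n-k)\Big)=mn\Big(\frac{\ell}{\Delta x}+n+2\Big)\le q(n+1)^2 .$$

Lemma 4.1 with $w=n+1$ gives a network equal to $F$ on $Z$. Clipping does not change these values, so $F_\theta=F$ on $Z$.

The schemes with fluxes $F$ and $F_\theta$ agree at level $0$. Suppose they agree on $C_k$ at a level $k<n$. To update a cell of $C_{k+1}$, both evaluate their flux at the same two points of $Z$, so they agree on $C_{k+1}$ at level $k+1$. Every $C_k$ contains $j_-,\dots,j_+$, which proves (4.2).

Both losses depend on the flux only through the restrictions in (4.2). Taking $F=F_{\rm LxF}$ gives the last claim. ∎

This proves the main theorem of [1], for every $\epsilon$, $R$ and $N$. Indeed, the required depth and width are at most $2\lfloor T/\Delta t\rfloor+2q+5$. This is of order (1.1), and neither logarithmic term is needed. The finite sets enter only through the additive constant, and Proposition 4.6 shows that their influence cannot be removed.

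**Remark 4.3.** Identity (4.2) applies to any loss computed from the solutions on $[0,T)\times J$ with data in $\mathcal S$. This includes the entropy loss of [7].

### 4.4. Arbitrary accuracy and random sampling

For the remaining guarantees we use, as [1] does, the classical error estimate for the Lax–Friedrichs scheme. Put $f^\pm(a)=\frac12(sa\pm f(a))$. These functions are nondecreasing, and the update before clipping is

$$h_f(u)_j=(1-\alpha s)u_j+\alpha f^+(u_{j-1})+\alpha f^-(u_{j+1}).\tag{4.3}$$

It is monotone and preserves constants, so $P$ is inactive. Kuznetsov's theorem for monotone schemes [11, 13] gives $C=C(f,\alpha)$ such that, for $u_0\in U_0$ and $t<T$,

$$\|(H_N(F_{\rm LxF})u_0-H^*u_0)(t,\cdot)\|_{L^1(\mathbb R)}\le CI\big(\Delta x+\sqrt{T\Delta x}\big).\tag{4.4}$$

Also, for fixed $u_0\in U_0$ and $\varphi\in\Phi_R$, the definition of the residual gives

$$|\mathcal R(v)|\le(2+\|f\|_\infty)R,\qquad|\mathcal R(v)-\mathcal R(v')|\le(1+s)R\,\|v-v'\|_{L^1}.\tag{4.5}$$

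**Corollary 4.4.** *For $\epsilon>0$ and all sufficiently large $N$, some network of depth and width $2n+7$ has both losses at most $\epsilon$.*

*Proof.* By (4.4), and by (4.5) with $v'=H^*u_0$, both losses of $F_{\rm LxF}$ tend to $0$. Apply Theorem 4.2 once they are at most $\epsilon$ and $n\ge q$. ∎

Now let $\widehat{\mathcal L}$ be the loss averaged over $n_s$ independent uniform draws from $\mathcal S$, and let $\widehat\theta$ minimize it over a given architecture. The loss of a single initial condition lies in $[0,B]$, where $B=T|\mathcal X|$ in the supervised case and $B=(2+\|f\|_\infty)^2R^2$ in the unsupervised case. The next argument is standard for finitely supported distributions; compare [7, Theorem 2].

**Corollary 4.5.** *If $n_s\ge2B^2\epsilon^{-2}\big(m\log2+\log(1/\delta)\big)$, then with probability at least $1-\delta$,*

$$\mathcal L(F_{\widehat\theta})\le\inf_\theta\mathcal L(F_\theta)+\epsilon .$$

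*For the mesh and architecture of Corollary 4.4, the right side is at most $2\epsilon$.*

*Proof.* We may assume $B>0$. Let $\mu$ be the uniform law on $\mathcal S$ and $\widehat\mu$ the empirical law. For all fluxes $F$ at once,

$$|\widehat{\mathcal L}(F)-\mathcal L(F)|\le B\max_{A\subset\mathcal S}\big(\widehat\mu(A)-\mu(A)\big).$$

Hoeffding's inequality [8] gives $\Pr(\widehat\mu(A)-\mu(A)>t)\le e^{-2n_st^2}$. Take $t=\epsilon/(2B)$ and sum over the $2^m$ sets $A$. With probability at least $1-\delta$, every $\theta$ then satisfies

$$\mathcal L(F_{\widehat\theta})\le\widehat{\mathcal L}(F_{\widehat\theta})+\tfrac\epsilon2\le\widehat{\mathcal L}(F_\theta)+\tfrac\epsilon2\le\mathcal L(F_\theta)+\epsilon.\qquad∎$$

### 4.5. Dependence on the training set

The statement in [1] does not say what the constants in (1.1) depend on. The next result shows that it is false if they are required to be independent of $\mathcal S$, even when they may depend on everything else.

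**Proposition 4.6.** *Let $\Delta x=\Delta t=1$, $T=2$, $R=1$, $I=6$ and $\mathcal X=[-\frac1{16},\frac1{16}]$. There are a strictly convex $f\in C^\infty(\mathbb R)$, a set $\Psi=\{\varphi\}\subset\Phi_R$, and sets $\mathcal S_k\subset U_0$ of size $2^k$ with the following property. For all large $k$, every network of depth and width at most $k^3$ satisfies, for both losses on $\mathcal S_k$,*

$$\mathcal L(F_\theta)>\mathcal L(F_{\rm LxF})+2^{-3k^2}.$$

With $\epsilon=2^{-3k^2}$, a uniform bound (1.1) would make size $\mathcal O(k^2)$ sufficient, which the proposition rules out. The proof is in Appendix A.1.

The network of Theorem 4.2 is tailored to $\mathcal S$ and carries no guarantee on other data. Corollary 4.4, however, has a version that holds for all data at once.

**Proposition 4.7.** *For every integer $K\ge1$, there is a network of depth $2$ and width $2K$ such that, for all $N$ and all $u_0\in U_0$,*

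$$\|H_N(F_\theta)u_0-H_N(F_{\rm LxF})u_0\|_{L^1([0,T)\times\mathbb R)}\le T^2I\,\|f''\|_\infty/K .$$

The proof is in Appendix A.2. Take $K=n+1$ and use (4.4) and (4.5). Then Corollary 4.4 holds with a mesh and a network independent of $\mathcal S$ and $\Psi$, and also for arbitrary probability laws on $U_0$ and $\Phi_R$.

**Remark 4.8.** If one also assumes that networks of logarithmic depth and width approximate $F_{\rm LxF}$ uniformly, the perturbation argument of [1] gives constants independent of $\mathcal S$ and $\Psi$. This assumption holds for quadratic $f$ [15, Proposition 2]. By Proposition 4.6, it does not follow from the hypotheses of [1].

## 5. Conclusion

The size bound of [1] follows from a count. The losses involve $\mathcal O(n^2)$ values of the numerical flux, and a bounded number of layers of width $\mathcal O(n)$ can store them. Like the original theorem, the result concerns optimal parameters. It does not address whether gradient-based training finds them.

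## References

[1] Z. Baba, A. M. Bayen, A. Canesse, M. L. Delle Monache, M. Drieux, Z. Fu, N. Lichtlé, Z. Liu, H. Nick Zinat Matin, and B. Piccoli, *Supervised and unsupervised neural network solver for first order hyperbolic nonlinear PDEs*, arXiv:2601.06388, 2026.

[2] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res., 20 (2019); arXiv:1703.02930.

[3] M. G. Crandall and A. Majda, *Monotone difference approximations for scalar conservation laws*, Math. Comp., 34 (1980), pp. 1–21.

[4] C. M. Dafermos, *Polygonal approximations of solutions of the initial value problem for a conservation law*, J. Math. Anal. Appl., 38 (1972), pp. 33–41.

[5] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, *Nonlinear approximation and (deep) ReLU networks*, Constr. Approx., 55 (2022), pp. 127–172.

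[6] T. De Ryck and S. Mishra, *Error analysis for deep neural network approximations of parametric hyperbolic conservation laws*, arXiv:2207.07362, 2022.

[7] A. El Kabid, A. Bayen, and B. Piccoli, *Kružkov-entropy training of unsupervised neural finite-volume solvers for scalar conservation laws*, arXiv:2612.13344, 2026.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[9] G.-B. Huang, *Learning capability and storage capacity of two-hidden-layer feedforward networks*, IEEE Trans. Neural Netw., 14 (2003), pp. 274–281.

[10] S. N. Kružkov, *First order quasilinear equations in several independent variables*, Math. USSR-Sb., 10 (1970), pp. 217–243.

[11] N. N. Kuznetsov, *Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation*, USSR Comput. Math. Math. Phys., 16 (1976), pp. 105–119.

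[12] V. Morand, N. Müller, R. Weightman, B. Piccoli, A. Keimer, and A. M. Bayen, *Deep learning of first-order nonlinear hyperbolic conservation law solvers*, J. Comput. Phys., 511 (2024), 113114.

[13] R. Sanders, *On convergence of monotone finite difference schemes with variable spatial differencing*, Math. Comp., 40 (1983), pp. 91–106.

[14] Z. Shen, H. Yang, and S. Zhang, *Nonlinear approximation via compositions*, Neural Networks, 119 (2019), pp. 74–84.

[15] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017), pp. 103–114.

[16] C. Yun, S. Sra, and A. Jadbabaie, *Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity*, NeurIPS, 2019; arXiv:1810.07770.

[17] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, *Understanding deep learning requires rethinking generalization*, ICLR, 2017; arXiv:1611.03530.

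## Appendix A. Proofs of Section 4.5

### A.1. Proof of Proposition 4.6

We choose data for which both excess losses measure the distance from one Lax–Friedrichs update. We then hide in $f$ a sign pattern that small networks cannot produce, as in the lower bounds of [15, §4].

**The data.** Let $f(a)=(a^2+\beta(a))/32$, where $\beta$ is smooth, vanishes on $(-\infty,0]$, and satisfies $|\beta''|\le1$. Then $f$ is strictly convex, $s\le3/32$, and $0\le f(a)\le a$ on $[0,1]$.

For $a\in(0,1)$, put $c(a)=(a+f(a))/2$. Let $u_0^a$ equal

- $a$ on cell $-1$;
- $c(a)$ on $[-\frac14,\frac14)$;
- $a-c(a)$ on the rest of cell $0$;
- $0$ elsewhere.

Its $L^1$ norm is $3a/2$ and its total variation is $2a+2f(a)$, so $u_0^a\in U_0$. Its averages on cells $-1,0,1$ are $a,a/2,0$. After one step, cell $0$ holds

$$G_F(a)=P\big(a/2+F(a,a/2)-F(a/2,0)\big),\qquad\text{and}\qquad G_{F_{\rm LxF}}(a)=c(a).$$

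**The supervised loss.** Waves travel at speed at most $s$ [10], and $sT\le3/16$. Hence $H^*u_0^a=c(a)$ on $[0,T)\times\mathcal X$. The supervised loss of $F$ on this datum therefore exceeds that of $F_{\rm LxF}$ by

$$\tfrac18|G_F(a)-c(a)|.\tag{A.1}$$

**The unsupervised loss.** Let $\varphi=\varphi_1+\varphi_2+\varphi_3$, where the $\varphi_i$ are smooth and supported in the discs of radius $\frac14$ centered at $(t,x)=(\frac12,-\frac12)$, $(\frac12,\frac12)$ and $(1,0)$. Normalize them by

$$\int\varphi_1(t,-\tfrac12)\,dt=\int\varphi_2(t,\tfrac12)\,dt=\frac\kappa2,\qquad\int\varphi_3(1,x)\,dx=\kappa,$$

with $\kappa>0$ small enough that $\varphi\in\Phi_1$. Each disc crosses exactly one edge of the space-time grid. Integration by parts shows that the residual of $H_N(F)u_0^a$ is

$$\tfrac\kappa2\big(f(a)-f(\tfrac a2)\big)+\tfrac\kappa2\big(f(\tfrac a2)-f(0)\big)+\kappa\big(\tfrac a2-G_F(a)\big)=\kappa\big(c(a)-G_F(a)\big).\tag{A.2}$$

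**The flux.** For $k\ge1$, let

$$A_k=\{2^{-k}+i4^{-k}:0\le i<2^k\},\qquad\mathcal S_k=\{u_0^z:z\in A_k\}.$$

Take $\psi\in C_c^\infty((-\frac18,\frac18))$ with $\psi(0)=1$. For signs $\omega_z=\pm1$ to be chosen, set

$$\beta(a)=\gamma\sum_{k\ge1}2^{-k^2}\sum_{z\in A_k}\omega_z\,\psi\big(4^k(a-z)\big).$$

The bumps have disjoint supports in $(0,\infty)$, and $\sum_k2^{-k^2}4^{kr}<\infty$ for every $r$. Thus $\beta$ is smooth, and $|\beta''|\le1$ for a small $\gamma>0$ independent of the signs. With $c_0(z)=z/2+z^2/64$, we have

$$c(z)=c_0(z)+\omega_z\gamma2^{-k^2}/64\qquad(z\in A_k).$$

**The signs.** We use the following theorem [2]. For a ReLU architecture with $M$ parameters and $L$ layers, the sets on which the output is positive form a class of VC dimension $\mathcal O(ML\log M)$.

Consider the functions $(a,y)\mapsto G_{F_\theta}(a)-y$, over all networks of depth and width at most $k^3$ and all $D$. This family does not depend on $f$. Since clipping can be written with two ReLUs, it is computed by one architecture of depth and width $\mathcal O(k^3)$. Its VC dimension is therefore bounded by a polynomial in $k$.

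For large $k$, the family cannot shatter the $2^k$ points $(z,c_0(z))$, $z\in A_k$. We may then choose the signs on $A_k$ so that no such network satisfies

$$G_{F_\theta}(z)>c_0(z)\iff\omega_z=1\qquad\text{for all }z\in A_k .$$

For the remaining $k$, choose the signs arbitrarily.

For large $k$, every such network now has a point $z\in A_k$ with $|G_{F_\theta}(z)-c(z)|\ge\gamma2^{-k^2}/64$. Average (A.1), and the square of (A.2), over $A_k$. Both excess losses are at least a fixed positive multiple of $2^{-k-2k^2}$, which exceeds $2^{-3k^2}$ for large $k$. ∎

### A.2. Proof of Proposition 4.7

We use Dafermos's polygonal flux [4], as in [6], and the $\ell^1$ contraction of monotone schemes [3], as in [7].

Let $p$ be the polygonal interpolant of $f$ at the points $i/K$. Its slopes lie in $[-s,s]$, and $\operatorname{Lip}(f-p)\le\|f''\|_\infty/K$. Put

$$p^\pm(a)=\tfrac12(sa\pm p(a)),\qquad F_\theta(a,b)=p^+(a)-p^-(b).$$

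This is a network with the $2K$ hidden neurons $\sigma(a-i/K)$ and $\sigma(b-i/K)$, $0\le i<K$. Its values are convex combinations of values of $F_{\rm LxF}(a,b)=f^+(a)-f^-(b)$, so clipping to $[-D,D]$ has no effect. Its update $h_p$ is (4.3) with $p$ in place of $f$, and $P$ is again inactive.

For $g\in\{f,p\}$, the functions $g^\pm$ are nondecreasing and $g^+(a)+g^-(a)=sa$. Hence

$$|g^+(a)-g^+(b)|+|g^-(a)-g^-(b)|=s|a-b|.$$

Taking differences in (4.3) and summing over $j$ gives $\|h_g(u)-h_g(v)\|_{\ell^1}\le\|u-v\|_{\ell^1}$.

Let $u^k$ and $v^k$ be the iterates of $h_f$ and $h_p$ from the same cell averages. Applying the contraction to $u^k$ and its shift gives $\sum_j|u^k_{j+1}-u^k_j|\le I$. Moreover,

$$h_f(u)_j-h_p(u)_j=\tfrac\alpha2\big[(f-p)(u_{j-1})-(f-p)(u_{j+1})\big].$$

It follows that

$$\|u^{k+1}-v^{k+1}\|_{\ell^1}\le\|u^k-v^k\|_{\ell^1}+\alpha I\|f''\|_\infty/K .$$

Thus $\Delta x\,\|u^k-v^k\|_{\ell^1}\le k\Delta t\,I\|f''\|_\infty/K$. Integrating over $[0,T)$ proves the claim. ∎
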